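# Sharp strong error estimates of a training-free diffusion model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training-free diffusion models produce labeled pairs of noise and samples by applying the Euler scheme to the probability flow ODE of a Gaussian mixture. Wang et al. bounded the expected label error by $\mathcal O(dh)$ in the $\ell_2$ norm and, for diagonal covariance, by $\mathcal O(h\log d)$ in the $\ell_\infty$ norm. Their constants are exponential in the squared data radius $M^2$ and in the inverse of the smoothing variance $\lambda$. Under the same assumptions, we show that the error is an explicit Gaussian vector plus a dimension-free remainder. This gives the optimal rates $\sqrt d\,h$ and $\sqrt{\log d}\,h$ for arbitrary covariance. We also remove the exponential constant. For a fixed number of components and bounded condition number, the $\ell_2$ error is at most $(\sqrt{d/(\lambda+h)}+M^2)\,h^{1-o(1)}$, uniformly in $d$, $M$ and $\lambda$. Lower bounds match this estimate up to the factor $h^{-o(1)}$.

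## 1 Introduction

Score-based diffusion models turn Gaussian noise into samples by reversing a noising process [17]. When the target is a Gaussian mixture centered at the training samples, the score is explicit and no network is needed. Liu et al. [13] used the resulting deterministic flow to attach a label to each noise vector, and then fitted a generator by regression. The relevant accuracy is therefore the *strong* error: each computed label should be close to the exact label of the same noise vector.

Wang, Zhang, Yang, Bao, Cao and Zhang [22] estimated this error $\mathcal E$ for the Euler scheme with step $h$. Suppose the $J$ samples have norm at most $M$ and the components have covariance $\Sigma$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Set
$$\lambda=\min\{\lambda_{\min},\tfrac12\},\qquad \kappa=\lambda_{\max}/\lambda,\qquad R=M/\sqrt\lambda .$$
Their main theorem states that $\mathbb E\|\mathcal E\|_2\le C_*dh$, and its companion states that $\mathbb E\|\mathcal E\|_\infty\le C_*(1+\log d)h$ for diagonal $\Sigma$. The constant $C_*$ contains the Grönwall factor $\exp((1+2\lambda_{\max}+8M^2)/(4\lambda^2))$. For data with coordinates of order one, $M^2$ is of order $d$, and this factor is exponential in the dimension.

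We improve these estimates without changing the scheme or adding assumptions. We write $\mathcal E=\Delta_hY+\eta$, where $Y$ is the initial noise and $\Delta_h$ is an explicit matrix that does not depend on the samples. There are three results.

First, the remainder is of first order, uniformly in the dimension (Theorem 3.7):
$$\mathbb E\|\eta\|_2\le C\Big(\frac{\kappa(1+M)}{\lambda}\Big)^{C}\exp\Big(\min\Big\{\frac{R^2}2,\ R\sqrt{2\log J}\Big\}\Big)\,h .$$
This identifies the leading term of the error as $d\to\infty$ in both norms, and $\Sigma$ need not be diagonal.

Second, the exponential dependence on the data radius can be removed (Theorem 3.9):
$$\mathbb E\|\eta\|_2\le \Gamma\,\big(M^2+(\lambda+h)^{-1/2}\big)\,h,\qquad \Gamma\le \exp\big(C_{J,\kappa}\sqrt{\log(e/h)}\big).$$
This bound extends to the unsmoothed model $\Sigma=0$.

Third, errors of order $\sqrt{d/(\lambda+h)}\,h$ and $M^2h$ both occur (Section 4).

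Section 2 recalls the model, Section 3 proves the upper bounds, and Section 4 verifies their sharpness.

### 1.1 Related work on discretization errors of the reverse ODE

The closest estimates concern the Wasserstein distance. Rates of order $\sqrt d$ divided by the number of steps, in some cases up to logarithms, are known for related schemes from Beyler and Bach [2], Stéphanovitch [18], and Vardanyan and Dalalyan [19]. The exponent $1/2$ alone is thus not new. These works propagate errors with a Lipschitz bound that is uniform in space. The resulting factor multiplies $\sqrt d$, and it is exponential in $M^2$ or in a parameter measuring the failure of log-concavity. The corresponding Lipschitz bound $e^{R^2/2}$ for the exact flow is due to Mikulincer and Shenfeld [15].

Dimension-free guarantees without such factors are available for stochastic samplers [1, 12] and for a collocation-based sampler [8]. They concern the output law of other algorithms and do not bound the error of the Euler labels. Local errors for general targets are studied in [3, 7], and [3] also studies the amplification realized by the sampler. Explicit errors for Gaussian targets and small-step expansions appear in [16, 9, 11].

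Our proofs use several earlier ideas. Averaging the Grönwall exponent along a flow goes back to Crippa and De Lellis [6]; for probability flows it yields a logarithmic modulus of stability [5]. We average the Grönwall factor itself. Liouville's formula turns this average into a Wills functional, to which we apply an inequality of McMullen and Vitale [14, 20]. The last step of Theorem 3.9 adapts the observation that neighborhoods of isolated clusters absorb trajectories [21, 4].

## 2 Problem setting

### 2.1 The training-free diffusion model

Let $x_1,\dots,x_J\in\mathbb R^d$ be the training samples, and let the target be $J^{-1}\sum_j\mathcal N(x_j,\Sigma)$. We use the increasing time $r=1-t\in[0,1]$. Primes denote derivatives in $r$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. Define the commuting matrices
$$V=r^2\Sigma+(1-r)I,\qquad B=V^{1/2},\qquad A=rB^{-1},\qquad Q=\tfrac{2-r}{2}V^{-1}.$$
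The posterior weights are the probability vector
$$w_j(r,z)\propto\exp\big(-\tfrac12|B^{-1}z-Ax_j|^2\big).$$
Let $m(r,z)$ and $\mathcal C(r,z)$ be the mean and covariance of the samples under these weights. The reverse ODE of [22] reads
$$z'=B'B^{-1}z+Q\,m(r,z),\qquad z(0)=Y\sim\mathcal N(0,I).\tag{2.1}$$
As a probability flow [17], it has the marginals $z(r)\sim J^{-1}\sum_j\mathcal N(rx_j,V(r))$.

### 2.2 Labeled data for supervised learning

With $h=1/K$ and $r_k=kh$, the Euler scheme of [22] is
$$z^{k+1}=z^k+h\big[(B'B^{-1})(r_k)z^k+Q(r_k)\,m(r_k,z^k)\big],\qquad z^0=Y.\tag{2.2}$$
The generator is trained on the pairs $(Y,z^K)$, and the label error is $\mathcal E=z(1)-z^K$. In [22] this quantity is written $z_0-z^K$.

## 3 Strong error estimates

The analysis addresses three questions.

- *Which part of the error depends on the dimension?*
- *How large is the amplification of local errors on average over the noise?*
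- *What happens when the modes separate or the smoothing vanishes?*

The following assumption is in force throughout.

**Assumption 3.1.** The matrix $\Sigma$ is positive definite, and $|x_j|\le M$ for all $j$.

Samples may be repeated, so we take $J\ge2$ without loss of generality. The letters $c,C$ denote positive absolute constants, and $f\lesssim g$ means $f\le C\kappa^Cg$. A subscript $k$ on a function of $r$ denotes its value at $r_k$.

### 3.1 Splitting of the discretized reverse ODE

Put
$$v=\lambda r^2+1-r,\qquad a=r/\sqrt v,\qquad \omega=a'/a=\frac{2-r}{2rv}.$$
The function $v$ decreases from $1$ to $\lambda$, and it satisfies $|v'|\le1$ and $\max\{\lambda,1-r\}\le v\le\lambda+1-r$. Direct computation gives
$$BA'=Q=I-rB'B^{-1},\qquad B''=(\Sigma-\tfrac14I)V^{-3/2},\tag{3.1}$$
$$vI\preceq V\preceq\kappa vI,\qquad \kappa^{-1/2}aI\preceq A\preceq aI,\qquad \kappa^{-1}\omega I\preceq A'A^{-1}=Q/r\preceq\omega I.\tag{3.2}$$
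The whitened trajectory $y=B^{-1}z$ solves $y'=A'm$.

Let $P_0=I$ and $P_{k+1}=(I+hB_k'B_k^{-1})P_k$. Define
$$\zeta=z-BY,\qquad \zeta^k=z^k-P_kY,\qquad \eta_k=\zeta(r_k)-\zeta^k .$$
Then
$$\mathcal E=\Delta_hY+\eta_K,\qquad \Delta_h=\Sigma^{1/2}-P_K.\tag{3.3}$$

By (3.1), the variables $u=\zeta/r$ and $u^k=\zeta^k/r_k$, with $u^0=0$, satisfy
$$u'=\frac Qr(m-u),\qquad u^{k+1}=u^k+\frac{hQ_k}{r_{k+1}}\big(m(r_k,z^k)-u^k\big).\tag{3.4}$$
The last matrix lies between $\vartheta_kI/\kappa$ and $\vartheta_kI$, where $\vartheta_k=h(2-r_k)/(2r_{k+1}v_k)$. We have $\vartheta_k\le1$ because $v_k\ge1-r_k\ge h$. Hence, for every $x\in\mathbb R^d$,
$$|u^{k+1}-x|\le(1-\vartheta_k/\kappa)\,|u^k-x|+\vartheta_k\,|m(r_k,z^k)-x|.\tag{3.5}$$
Taking $x=0$ gives $|u^K|\le\kappa M$. Also $u(1)=A(1)^{-1}\int_0^1A'm\,dr$ has norm at most $\sqrt\kappa M$. Therefore
$$|\eta_K|\le2\kappa M.\tag{3.6}$$

Write $\Delta_h=\delta_h(\Sigma)$ and $T_k:=B_k^{-1}P_k=\tau_k(\Sigma)$, with scalar functions $\delta_h$ and $\tau_k$. In the next lemma, $\asymp$ means equality up to a factor $C(1+\mu)^C$.

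**Lemma 3.2.** For every $\mu>0$,
$$|\delta_h(\mu)|\asymp\frac{|4\mu-1|\,h}{\sqrt{\mu+h}}.\tag{3.7}$$
If $v_k\ge h$, then for $\mu\in[\lambda,\kappa\lambda]$ we have $\tau_k\asymp1$ and $|1-\tau_k|+\mu|\partial_\mu\tau_k|\lesssim h/v_k$.

*Proof.* Let $b_k^2=\mu r_k^2+1-r_k\asymp\mu+1-r_k$. For $k<K$, the linear Euler factor is
$$q_k=1+\frac{h(2\mu r_k-1)}{2b_k^2}\ge\frac12 .$$
Expanding $q_k^2$ gives the exact formula
$$\tau_k^2=\prod_{i<k}(1-\epsilon_i),\qquad \epsilon_i=\frac{h^2(\mu-1/4)}{b_i^2b_{i+1}^2}.$$
Comparison with a telescoping sum yields
$$\sum_{i<k}\frac{h^2}{b_i^2b_{i+1}^2}\asymp\frac{hr_k}{\mu+1-r_k}.\tag{3.8}$$

We claim that $\tau_k\asymp1$ for $k<K$. If $\mu\le1/4$, then $1\le\tau_k^2\le\exp\sum_{i<k}|\epsilon_i|\le C$. If $\mu>1/4$, then $\tau_k\le1$ and $q_i\ge\max\{1/2,1-2h\}\ge e^{-4h}$, so $\tau_k\ge e^{-4}/b_k$. The second case also covers $k=K$.

All $\epsilon_i$ have the same sign, so for $k\le K$,
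$$|1-\tau_k^2|=\sum_{i<k}|\epsilon_i|\tau_i^2\asymp\frac{|4\mu-1|hr_k}{\mu+1-r_k}.$$
In particular $\tau_K^2\asymp1+h/\mu$, as one sees by treating $\mu\le1/8$ and $\mu>1/8$ separately. Now (3.7) follows from $|\delta_h|=\sqrt\mu\,|1-\tau_K^2|/(1+\tau_K)$. The bounds on $\tau_k$ and $1-\tau_k$ follow as well.

Finally, $0\le\partial_\mu\log b_i^2\le1/\mu$ gives $\mu|\partial_\mu\epsilon_i|\lesssim h^2/(b_i^2b_{i+1}^2)$. Since $|\partial_\mu\tau_k^2|\le\max\{1,\tau_k^2\}\sum_{i<k}|\partial_\mu\epsilon_i|$, the derivative bound follows from (3.8). ∎

The noise enters the weights only through inner products. Let $\Pi_l$ project onto the first $l$ vectors of an eigenbasis of $\Sigma$, ordered by increasing eigenvalue. Set
$$N(g,x)=\max_l|\langle g,\Pi_lx\rangle|/|x|,\qquad N(g,0)=0 .$$

**Lemma 3.3.** If $g$ is standard Gaussian, then $\mathbb P(N(g,x)>s)\le2e^{-s^2/2}$. For all $g,x$ and every positive nonincreasing function $f$,
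$$|\langle g,f(\Sigma)x\rangle|\le\|f(\Sigma)\|\,N(g,x)|x|.$$
This applies to $A$ and $A'$. If $v_k\ge h$, then also
$$|\langle(I-T_k)g,A_kx\rangle|\lesssim (h/v_k)\,a_kN(g,x)|x|.$$

*Proof.* The tail bound is Doob's inequality for the exponential of a Gaussian random walk. Summation by parts bounds $|\langle g,f(\Sigma)x\rangle|$ by $(|f(\lambda_{\max})|+\operatorname{TV}f)N(g,x)|x|$, where the total variation is taken over $[\lambda_{\min},\lambda_{\max}]$. This gives the second claim, and together with Lemma 3.2 it gives the third. ∎

### 3.2 Error estimates for the remainder

We first bound $\eta_k$ for a fixed noise vector and then take expectations. Define $\bar r\in[0,1]$ by $v(\bar r)=\max\{\lambda,h\}$. The nonlinear part of the drift has the Jacobian
$$Q\nabla_zm=\tfrac{r(2-r)}2V^{-1}\mathcal CV^{-1}\succeq0 ,$$
whose trace is $\ell=\operatorname{tr}(AA'\mathcal C)$. We will control the amplification of errors by
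$$L(Y)=\int_0^{\bar r}\ell(r,z(r))\,dr .$$
Since $\ell\le aa'M^2$, we have $0\le L\le R^2/2$.

#### 3.2.1 The bound along a single trajectory

Fix $Y$ and a center $x_*$ with $|x_*|\le M$. Let $\chi(r)=\int_0^rA'(m-x_*)$ along the exact trajectory, so that $y=Ax_*+Y+\chi$. Put
$$\beta_i=A(x_i-x_*),\qquad s_i=a|x_i-x_*|,\qquad N_i=N(Y,x_i-x_*),\qquad \nu_i=1+N_i+\max_{[0,\bar r]}|\chi| .$$
Call a probability vector $w$ *admissible* at time $r$ if
$$w_i\propto e^{\psi_i},\qquad \psi_i=\theta_i-\tfrac12|\beta_i|^2,\qquad |\theta_i|\le2\nu_is_i .$$
For $r\le\bar r$, the exact weights are admissible, with $\theta_i=\langle Y+\chi,\beta_i\rangle$. Define $\rho\ge1$ by
$$\rho^4=\sup\sum_iw_i(s_i+\nu_i)^4,$$
where the supremum runs over $r\le\bar r$ and admissible $w$. Finally, let
$$\Omega=\frac{\min\{1+M,\,1/r\}}{v}\ge\frac1v,\qquad D_k=M+\frac1{v_k}.$$
Splitting the integrals at $r=1/2$ gives
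$$\int_0^{r_k}\Omega^2\,dr\le CD_k,\qquad\int_0^{r_k}\Omega\,dr\le C\log(eD_k).\tag{3.9}$$

**Lemma 3.4.** Let $r\le\bar r$. If the exponents $\psi_i$ of an admissible vector $w$ move with velocity $\dot\psi_i$, then its mean and covariance satisfy
$$|Q\dot m|\le C\sqrt v\,\Omega\rho\,\|\dot\psi\|_{L^2(w)},\qquad|\operatorname{tr}(AA'\dot{\mathcal C})|\le C\Omega\rho^2\|\dot\psi\|_{L^2(w)}.\tag{3.10}$$
Along the exact trajectory,
$$\ell\le C\rho^2\Omega,\qquad|\ell'|\lesssim\rho^4\Omega^2,\qquad|\zeta''|\lesssim\rho^3\sqrt v\,\Omega^2 .\tag{3.11}$$

*Proof.* Let $\gamma=\min\{1,aM\}$. Considering $r\le1/2$ and $r>1/2$ separately gives $\gamma/r\le2v\Omega$. Thus $\omega\gamma\le2\Omega$ and $\gamma/a\le2v^{3/2}\Omega$. Since $s_i\le2aM$, we also have
$$\|s\|_{L^4(w)}\le2\gamma\rho,\qquad\|x_i-m\|_{L^4(w)}\le4\gamma\rho/a .$$
The derivatives are
$$\dot w_i=w_i\Big(\dot\psi_i-\sum_lw_l\dot\psi_l\Big),\qquad \dot m=\sum_i\dot w_i(x_i-m),\qquad\dot{\mathcal C}=\sum_i\dot w_i(x_i-m)(x_i-m)^\top .$$
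Cauchy–Schwarz, with $\|Q\|\le1/v$ and $\|AA'\|\le\omega a^2$, proves (3.10) and the bound on $\ell$.

Along the exact trajectory, $|\chi'|\le\omega\rho$ and
$$\psi_i'=\langle Y+\chi-\beta_i,\beta_i'\rangle+\langle\chi',\beta_i\rangle .$$
Lemma 3.3 gives $|\psi_i'|\le\omega s_i(\nu_i+s_i+\rho)$, so $\|\psi'\|_{L^2(w)}\le C\Omega\rho^2$. The bound on $\ell'$ now follows from (3.10), $\|(AA')'\|\lesssim v^{-3}$ and $\operatorname{tr}\mathcal C\le C\rho^2v^3\Omega^2$.

Differentiating $\zeta=B(Ax_*+\chi)$ twice and using $(BA)''=0$ gives
$$\zeta''=B''\big(\chi-A(m-x_*)\big)+Qm'.\tag{3.12}$$
The vector in parentheses has norm at most $2\rho$, and $\|B''\|\lesssim v^{-3/2}\le\sqrt v\,\Omega^2$. The term $Qm'$ is covered by (3.10). ∎

**Theorem 3.5.** Let $\Lambda=\log(e\min\{M+1/\lambda,\,1/h\})$ and
$$X=C_0\Lambda\rho^6e^Lh,$$
where $C_0=C\kappa^C$ is sufficiently large. If $D_kX\le1$, then $|\eta_k|\le\sqrt{v_k}\,D_kX$.

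*Proof.* The hypothesis gives $hD_k\le1/C_0$. Hence $r_k\le\bar r$ and $\log(eD_k)\le\Lambda$. Moreover, $v$ and $\Omega$ vary by bounded factors on each grid interval in $[0,r_k]$. For $l<k$, Taylor's formula gives
$$\eta_{l+1}=(I+hB_l'B_l^{-1})\eta_l+hQ_l\big[m(r_l,z(r_l))-m(r_l,z^l)\big]+\int_{r_l}^{r_{l+1}}(r_{l+1}-r)\zeta''\,dr .$$

Put $\hat\eta_l=|\eta_l|/\sqrt{v_l}$ and suppose $\hat\eta_l\le1$. We have $z(r_l)-z^l=\eta_l+B_l(I-T_l)Y$. Join $z(r_l)$ to $z^l$ by two segments that meet at $z(r_l)-\eta_l$. On the first segment, $|\dot\psi_i|\le\hat\eta_ls_i$. On the second, Lemma 3.3 gives $|\dot\psi_i|\lesssim(h/v_l)N_is_i$, and this bound is at most $N_is_i$ for large $C_0$. All weights on both segments are therefore admissible.

By (3.10), the first segment contributes to $Q_l[\cdots]$ a positive semidefinite matrix of trace at most $\ell_l+C\Omega_l\rho^3\hat\eta_l$, applied to $\eta_l$. The second contributes a vector of norm $\lesssim h\rho^3\sqrt{v_l}\,\Omega_l^2$. With (3.11), we obtain
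$$|\eta_{l+1}|\le\big(\bar q_l+h\ell_l+Ch\Omega_l\rho^3\hat\eta_l\big)|\eta_l|+C\kappa^Ch^2\rho^3\sqrt{v_l}\,\Omega_l^2,\tag{3.13}$$
where $\bar q_l=\|I+hB_l'B_l^{-1}\|$.

The factor $q_l$ from Lemma 3.2 is positive and nondecreasing in $\mu$, so $\bar q_l=q_l(\lambda_{\max})$. That lemma then gives
$$\prod_{i\le l<i'}\bar q_l\lesssim\sqrt{v_{i'}/v_i}\qquad(i\le i'\le k).$$
Also $1/\bar q_l\le1+h/v_l$. By (3.9) and (3.11),
$$\sum_{l<k}h\ell_l/\bar q_l\le L+C\kappa^C\rho^4hD_k\le L+1 .$$

Suppose that $\hat\eta_i\le\varepsilon\le1$ for all $i<l$, where $l\le k$. Iterating (3.13) from $\eta_0=0$ yields
$$\hat\eta_l\le C_1\rho^3hD_k\exp(L+C_1\Lambda\rho^3\varepsilon),$$
with $1\le C_1\le C\kappa^C$ independent of $C_0$. Choose $\varepsilon=eC_1\rho^3e^LhD_k$ and $C_0\ge eC_1^2$. Then $\varepsilon\le C_1\Lambda\rho^3\varepsilon\le D_kX\le1$, so $\hat\eta_l\le\varepsilon$. Induction on $l$ completes the proof. ∎

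#### 3.2.2 The bounds in expectation

We use the following inequality, due to McMullen [14] and stated in this form by Vitale [20]. For a nonempty bounded set $\mathcal K\subset\mathbb R^d$ and a standard Gaussian vector $g$,
$$\mathbb E\exp\sup_{\xi\in\mathcal K}\big(\langle g,\xi\rangle-\tfrac12|\xi|^2\big)\le\exp\Big(\mathbb E\sup_{\xi\in\mathcal K}\langle g,\xi\rangle\Big).\tag{3.14}$$

**Lemma 3.6.** For a nonempty Borel set $G\subset\mathbb R^d$, let $\mathcal K=\{y(\bar r)-Y:Y\in G\}$. Then
$$\mathbb E[e^L1_G]\le\exp\Big(\mathbb E\sup_{\xi\in\mathcal K}\langle g,\xi\rangle\Big).$$
In particular, $\mathbb Ee^L\le\exp(R\sqrt{2\log J})$.

*Proof.* The divergence of $A'm$ in the variable $y$ is $\ell$. By Liouville's formula [10], the diffeomorphism $\Psi:Y\mapsto y(\bar r)$ has Jacobian determinant $e^L$. With $\varphi$ the standard Gaussian density,
$$\mathbb E[e^L1_G]=\int_{\Psi(G)}\varphi(\Psi^{-1}x)\,dx\le\int_{\mathbb R^d}\sup_{\xi\in\mathcal K}\varphi(x-\xi)\,dx .$$
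The last integral is the left side of (3.14).

For $G=\mathbb R^d$, we have $\langle g,\xi\rangle\le\int_0^{\bar r}\max_i\langle g,A'x_i\rangle\,dr$. The integrand has expectation at most $a'M\sqrt{2\log J}$, and $a(\bar r)M\le R$. ∎

**Theorem 3.7.** Under Assumption 3.1, for every $h=1/K$,
$$\mathbb E|\mathcal E-\Delta_hY|\le C\Big(\frac{\kappa(1+M)}{\lambda}\Big)^{C}\exp\Big(\min\Big\{\frac{R^2}2,\ R\sqrt{2\log J}\Big\}\Big)\,h .$$

*Proof.* Apply Theorem 3.5 when $D_KX\le1$ and (3.6) otherwise. This gives $|\eta_K|\le(1+2\kappa M)D_KX$, so it remains to bound $\mathbb E[\rho^6e^L]$.

Take $x_*=0$. Then $s_i\le R$ and $|\chi|\le R$, and admissible exponents satisfy $|\psi_i|\le2RN_i+3(1+R)^2$. Define $U\ge0$ by
$$e^{U^2}=J^{-1}\sum_ie^{N_i^2/4}.$$
Lemma 3.3 gives $\mathbb Ee^{U^2}\le3$. By Jensen's inequality, $J^{-1}\sum_iN_i\le2U$ and
$$J^{-1}\sum_ie^{\psi_i}\ge\exp(-4RU-3(1+R)^2).$$
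Using $2RN_i\le N_i^2/8+8R^2$, we obtain for every admissible $w$
$$\sum_iw_ie^{N_i^2/8}\le\exp\big(C(1+R+U)^2\big).$$
Hence $\rho\le C(1+R+U)$. On the event $U>1+R$, we have $e^L\le e^{U^2/2}$. Therefore
$$\mathbb E[\rho^6e^L]\le C(1+R)^6\,\mathbb Ee^L+C\,\mathbb E[U^6e^{U^2/2}]\le C(1+R)^6\,\mathbb Ee^L .$$
Lemma 3.6 and $L\le R^2/2$ finish the proof. ∎

To remove the exponential dependence on $R$, we apply Lemma 3.6 to sets of trajectories whose weights concentrate near one sample. Put
$$n=\log^2(e\kappa)\,\min\{J,\ \log(e+R)\},\qquad\sigma=C\sqrt{\log(J/h)},$$
with a sufficiently large absolute constant in $\sigma$.

**Lemma 3.8.** Suppose $(1+M)h\le1/2$. There are Borel sets $G_1,\dots,G_J$ and deterministic functions $\phi_1,\dots,\phi_J$ such that
$$\mathbb P\Big(Y\in\bigcup_jG_j\Big)\ge1-h,\qquad\int_0^{\bar r}\omega\phi_j\,dr\le Cn\sigma,$$
and every $Y\in G_j$ satisfies
$$\max_iN(Y,x_i-x_j)\le\sigma,\qquad\sum_iw_i(r,z(r))\,|A(x_i-x_j)|\le\phi_j(r)\quad(r\le\bar r).$$

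*Proof.* **Step 1: the good event.** Define $t_l$ by $a(t_l)=2^{-l}a(\bar r)$, and let $l_*\ge1$ be the least index with $Ma(t_{l_*})\le1$. Since $Ma(\bar r)\le h^{-3/2}$, we have $l_*\le C\log(e/h)$. For $1\le l\le l_*$, put $I_l=[t_l,t_{l-1}]$.

Call a vector $g$ *good for $I_l$* if $N(g,A(t_l)(x_i-x_j))\le\sigma/2$ for all $i,j$. For $r\in I_l$, the matrix $A(r)A(t_l)^{-1}$ is a nonincreasing function of $\Sigma$ with spectrum in $[1,2]$. By Lemma 3.3, a good vector satisfies
$$|\langle g,A(r)(x_i-x_j)\rangle|\le\sigma|A(r)(x_i-x_j)|\qquad(r\in I_l).$$

The law of $y(t_l)$ is $J^{-1}\sum_j\mathcal N(A(t_l)x_j,I)$. Outside an event of probability at most $2(l_*+1)J^2e^{-\sigma^2/8}\le h$, two properties therefore hold. First, $N(Y,x_i-x_j)\le\sigma$ for all $i,j$. Second, for each $l$ there is an index $j_l$ such that $g_l=y(t_l)-A(t_l)x_{j_l}$ is good for $I_l$. Choose the least such index, and let $G_j$ be the part of this event on which $j_1=j$.

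**Step 2: one interval.** On $I_l$, write $y=Ax_{j_l}+g_l+\chi_l$, so that $\chi_l(t_l)=0$ and $\chi_l'=A'(m-x_{j_l})$. Put $d_i=|A(x_i-x_{j_l})|$. Then
$$w_i\le w_i/w_{j_l}\le\exp\big((\sigma+|\chi_l|)d_i-d_i^2/2\big).$$
Since $\sigma^2\ge\log J$, this is at most $J^{-1}e^{-d_i^2/8}$ whenever $d_i\ge4(\sigma+|\chi_l|)$. Consequently,
$$|\chi_l'|\le\omega\sum_iw_id_i\le\omega(6\sigma+4|\chi_l|).$$
As $\int_{I_l}\omega=\log2$, Grönwall's inequality gives $|\chi_l|\le23\sigma$. Thus, throughout $I_l$,
$$d_i\ge100\sigma\quad\Longrightarrow\quad w_i\le J^{-1}e^{-d_i^2/8}.\tag{3.15}$$

**Step 3: a common center.** Let $l<l_*$. At time $t_l$, some index has weight at least $1/J$. Applying (3.15) on both adjacent intervals gives $|A(t_l)(x_{j_l}-x_{j_{l+1}})|\le200\sigma$. For $r\le t$, monotonicity of $A$ and (3.2) give
$$|A(r)x|\le\min\{1,\ \sqrt\kappa\,a(r)/a(t)\}\,|A(t)x| .$$
Hence, for $Y\in G_j$ and $r\in I_l$,
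$$|A(r)(x_{j_l}-x_j)|\le200\sigma\sum_{q\ge0}\min\{1,\sqrt\kappa\,2^{-q}\}\le\sigma_1/2,$$
where $\sigma_1=C\sigma\log(e\kappa)\ge200\sigma$.

Take $x_*=x_j$. By (3.15), $|\beta_i|\ge\sigma_1$ implies $w_i\le J^{-1}e^{-|\beta_i|^2/32}$. On $[0,t_{l_*}]$ this implication is vacuous, since $|\beta_i|\le2$ there. So for all $r\le\bar r$,
$$\sum_iw_i|\beta_i|\le2\max_i\min\Big\{|\beta_i|,\frac{\sigma_1^2}{|\beta_i|}\Big\}\le2\max_i\min\Big\{s_i,\ \sigma_1,\ \frac{\sqrt\kappa\,\sigma_1^2}{s_i}\Big\}=:\phi_j .$$

For $x_i\ne x_j$, we have $\omega\,dr=ds_i/s_i$. Replacing the maximum by a sum gives $\int\omega\phi_j\le CJ\sigma_1\log(e\kappa)$. The bound $\phi_j\le2\min\{2aM,\sigma_1\}$ gives $\int\omega\phi_j\le C\sigma_1\log(e+R)$. Together these prove the claim. ∎

We can now prove the main result.

**Theorem 3.9.** Under Assumption 3.1, for every $h=1/K$,
$$\mathbb E|\mathcal E-\Delta_hY|\le\Gamma\Big(M^2+\frac1{\sqrt{\lambda+h}}\Big)h,\qquad\Gamma=\exp\Big(Cn\sqrt{\log J\,\log(J/h)}\Big),$$
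where $n=\log^2(e\kappa)\min\{J,\log(e+R)\}$.

*Proof.* Write $Z=M^2+(\lambda+h)^{-1/2}$, and note that $(1+M)^2\le CZ$. If $(1+M)h>1/2$, the theorem follows from (3.6). Otherwise we use Lemma 3.8. Again by (3.6), the complement of $\bigcup_jG_j$ contributes at most $2\kappa Mh$.

**Step 1: the factors in $X$.** On $G_j$, take $x_*=x_j$. Then $|\chi|\le\int\omega\phi_j$, so $\nu_i\le\nu:=Cn\sigma$. Since $\psi_j=0$, admissible weights satisfy $w_i\le\exp(2\nu s_i-s_i^2/(2\kappa))$. This is at most $J^{-1}e^{-s_i^2/(8\kappa)}$ when $s_i\ge8\kappa\nu$. Hence $\rho\le C\kappa\nu$.

For $Y\in G_j$ and any $g$,
$$\langle g,\chi(\bar r)\rangle\le\int_0^{\bar r}\omega\phi_j\max_i\Big\langle g,\frac{\beta_i'}{|\beta_i'|}\Big\rangle\,dr,$$
with $0/0=0$. The right side does not depend on $Y$. Moreover, $y(\bar r)-Y$ differs from $\chi(\bar r)$ by the fixed vector $A(\bar r)x_j$. Lemma 3.6 gives
$$\mathbb E[e^L1_{G_j}]\le\exp\big(Cn\sigma\sqrt{\log J}\big).\tag{3.16}$$

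**Step 2: a pointwise bound.** Let $H=12\kappa^2$. We claim that on $G_j$,
$$|\eta_K|\lesssim\big(1+\min\{H^J,R\}\big)\,\nu ZX.\tag{3.17}$$
Recall that $X\ge h$. If $(1+M)X>1/8$, then (3.6) proves the claim. If $(1+M)X\le1/8$ and $X\le\lambda/2$, then Theorem 3.5 gives $|\eta_K|\le(M\sqrt\lambda+\lambda^{-1/2})X\le CZX$.

It remains to treat $(1+M)X\le1/8$ and $X>\lambda/2$. Let $k$ be the last index with $v_k\ge2X$. Then $k<K$, $v_k\le3X$, $r_k\ge5/8$ and $D_kX\le1$. Theorem 3.5 gives $a_k|u^k-u(r_k)|\le1$. The identity $u-x_j=A^{-1}\chi$ gives $a_k|u(r_k)-x_j|\le\sqrt\kappa\,\nu$.

Set $\varrho_0=C\kappa^C\nu/a_k$ with large constants. Both $u^k$ and $u(r_k)$ lie within $\varrho_0$ of $x_j$. There are only $J-1$ other samples, so we can choose $\varrho\in\{\varrho_0,H\varrho_0,\dots,H^{J-1}\varrho_0\}$ such that no sample satisfies $\varrho<|x_i-x_j|\le H\varrho$. We show that both trajectories stay in the ball $|u-x_j|\le2\kappa\varrho$.

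The whitened state is $Y+Au$ for the exact flow and $T_lY+A_lu^l$ at an Euler step $l<K$. At times $r\ge r_k$, Lemma 3.3 and the choice of $\varrho_0$ bound the noise term in $\psi_i$ by $a\varrho s_i$ in both cases. Inside the ball, therefore,
$$w_i\le\exp\big(3\kappa a\varrho s_i-s_i^2/(2\kappa)\big).$$
For $|x_i-x_j|>H\varrho$, this is at most $e^{-s_i^2/(4\kappa)}\le J^{-1}e^{-s_i^2/(8\kappa)}$. These samples contribute at most $2\sqrt\kappa<a\varrho$ to $\sum_iw_is_i$. It follows that $|m-x_j|<2\varrho$ in the ball.

By (3.5), the Euler iterates remain in the ball. For the exact flow, (3.2) and (3.4) give on its boundary
$$|u-x_j|'\le\omega\big(|m-x_j|-2\varrho\big)<0,$$
so the exact trajectory remains there too. Thus $|\eta_K|\le4\kappa\varrho\lesssim H^J\nu\sqrt X$. By (3.6), we also have $|\eta_K|\le2\kappa R\sqrt\lambda\lesssim R\sqrt X$. Finally, $\lambda+h\le3X$ gives $\sqrt X\le\sqrt3\,ZX$. This proves (3.17).

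**Step 3: averaging.** Integrate (3.17) over $G_j$ using (3.16) and $\rho\le C\kappa\nu$, and sum over $j$. Each of the remaining factors $J$, $\kappa$, $\Lambda$, $\nu$ and $1+\min\{H^J,R\}$ has logarithm at most $Cn\sqrt{\log J\log(J/h)}$. They are all absorbed into $\Gamma$. ∎

### 3.3 Discussion of the bounds

#### 3.3.1 The dependence on the dimension

**Corollary 3.10.** Let $\mathcal R$ be the smaller of the bounds in Theorems 3.7 and 3.9. For $p\in\{2,\infty\}$,
$$\big|\,\mathbb E\|\mathcal E\|_p-\mathbb E\|\Delta_hY\|_p\big|\le\mathcal R .$$
In particular, with $C_\Sigma=C(1+\lambda_{\max})^C$,
$$\mathbb E\|\mathcal E\|_2\le C_\Sigma\sqrt{\frac{d}{\lambda+h}}\,h+\mathcal R,\qquad\mathbb E\|\mathcal E\|_\infty\le C_\Sigma\sqrt{\frac{\log(2d)}{\lambda+h}}\,h+\mathcal R .$$

*Proof.* The first statement follows from (3.3) and the triangle inequality. For the others, combine (3.7) with $\mathbb E\|\Delta_hY\|_2\le\sqrt d\,\|\Delta_h\|$ and $\mathbb E\|\Delta_hY\|_\infty\le\sqrt{2\log(2d)}\,\|\Delta_h\|$. ∎

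By Theorem 3.7, $\mathcal R/h$ is bounded in terms of $M$, $\lambda_{\min}$ and $\lambda_{\max}$ alone. The corollary thus replaces $d$ by $\sqrt d$ and $\log d$ by $\sqrt{\log d}$ in the theorems of [22], uniformly in $J$.

#### 3.3.2 The dependence on the data radius

For fixed $J$ and $\kappa$, the factor $\Gamma$ is $h^{-o(1)}$ uniformly in $d$, $M$ and $\lambda$. Data with bounded coordinates therefore have $\ell_2$ error at most of order $d\,h^{1-o(1)}$ at fixed $\lambda$.

For general $J$ and $0<\varepsilon<1$, Young's inequality gives $\Gamma\le J^{Cn^2/\varepsilon}h^{-\varepsilon}$. The number of steps needed for a given accuracy is then quasi-polynomial in $J$, $R$ and $\kappa$ jointly.

#### 3.3.3 The choice of the covariance

The Gaussian term vanishes exactly when $\Sigma=I/4$, and the whole error bound is then dimension-free. This is consistent with the dip in the error at intermediate smoothing reported in [22].

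Theorem 3.9 also holds for $\Sigma=0$, with $\lambda=0$, $\kappa=1$ and $n=J$. To see this, let $\Sigma=\lambda I$. Then $z/r=y/a$, and the equation $dy/da=m$ does not involve $\lambda$. The vector $y-am$ is the conditional expectation of a standard Gaussian vector, so
$$\mathbb E\Big|\frac{d}{da}\frac ya\Big|\le\frac{\sqrt d}{a^2}.$$
Hence $y/a$ converges almost surely as $a\to\infty$. Its limit is the endpoint for $\Sigma=0$, and it is also the limit of the endpoints as $\lambda\downarrow0$. The iterates (2.2) and the matrix $\Delta_h$ are continuous at $\lambda=0$, so Fatou's lemma gives the claim. In this case
$$\delta_h(0)=-\prod_{i=1}^K\Big(1-\frac1{2i}\Big)\sim-\sqrt{h/\pi}.$$

## 4 Verification of sharpness

We verify the rates analytically; no numerical experiments are used.

### 4.1 Sharpness in the dimension and the smoothing

Fix $M$ and $\Sigma=\mu I$ with $\mu>0$ and $\mu\ne1/4$. By Corollary 3.10 and (3.7), as $d\to\infty$,
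$$\mathbb E\|\mathcal E\|_2\sim|\delta_h(\mu)|\sqrt d,\qquad\mathbb E\|\mathcal E\|_\infty\sim|\delta_h(\mu)|\sqrt{2\log d},$$
uniformly in $h$ and in the training set.

If all samples are zero, then $\eta_K=0$. For $\mu\le1/8$, this gives $\mathbb E\|\mathcal E\|_2\ge c\sqrt{d/(\mu+h)}\,h$ for all $d$ and $h$.

### 4.2 Sharpness in the data radius

**Theorem 4.1.** Let $\Sigma=I/4$, $J\ge3$ and $M\ge M_0$, where $M_0$ is an absolute constant. For a unit vector $\mathbf e$, place $\lfloor J/3\rfloor$ samples at $-M\mathbf e$ and the others at $M\mathbf e$. Then $\mathcal E$ is parallel to $\mathbf e$, and for every $h=1/K$,
$$\mathbb E|\mathcal E|\ge cM\min\{1,Mh\}.$$

*Proof.* Since $\Delta_h=0$, the scheme is exact in the directions orthogonal to $\mathbf e$. We may thus take $d=1$. Let $p=\lfloor J/3\rfloor/J\in[1/5,1/3]$. Here $B=1-r/2$ and $Q=1/B$. With $\alpha=Mr/B$,
$$m=M\tanh\psi,\qquad\psi=\alpha y+\psi_0,\qquad\psi_0=\tfrac12\log\tfrac{1-p}p\in(0,1).$$
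Since $dy/d\alpha=\tanh\psi$,
$$\psi_\alpha=y+\alpha\tanh\psi=\frac{\psi-\psi_0}\alpha+\alpha\tanh\psi,\qquad\psi_{\alpha\alpha}=2\tanh\psi+\alpha\psi_\alpha\operatorname{sech}^2\psi .$$

Let $F(Y)=z(1)$ and $F_h(Y)=z^K$. Both maps are increasing, and $F(Y)$ has law $p\,\mathcal N(-M,\frac14)+(1-p)\mathcal N(M,\frac14)$. Define $Y_*$ by $F(Y_*)=-M/2$. Comparing quantiles gives, for large $M_0$,
$$Y_*\in[-0.9,-0.4],\qquad F(-2)\le-M .$$

Fix $Y\in[-3,Y_*]$. The final value of $\psi$ is $4MF(Y)+\psi_0<0$. If $\psi_\alpha\ge0$ at some $\alpha>0$, then $\psi>0$ and $\psi_{\alpha\alpha}>0$ there. From that point on $\psi$ would increase, which is a contradiction. Hence $\psi$ decreases, and (3.12) gives $z''=Qm'\le0$ on $[0,1]$.

For $r\le t_*:=1/(20M)$, we have $\alpha\le0.1$, $|\psi|\le2$ and $\psi_\alpha\le Y+2\alpha\le-0.2$. Thus $z''\le-cM^2$ on $[0,t_*]$.

Let $d_k$ be the Euler iterate started at $Y-\varepsilon$ minus the exact solution started at $Y$, both at time $r_k$. Then $d_0=-\varepsilon$, and the mean value theorem gives
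$$d_{k+1}=\pi_kd_k+\int_{r_k}^{r_{k+1}}(r_{k+1}-r)|z''|\,dr,\qquad\tfrac12\le\pi_k\le1+8hr_kM^2 .$$
For $r_k\le t_*$, the product $\pi_0\cdots\pi_k$ is at most $2$. The integral over $[0,t_*]$ of the distance to the next grid point is at least $ht_*/2$. Therefore
$$\frac{d_K}{\pi_0\cdots\pi_{K-1}}\ge-\varepsilon+c_1Mh$$
for an absolute constant $c_1>0$.

Take $\varepsilon=\min\{1,c_1Mh\}$. Then $F_h(Y-\varepsilon)\ge F(Y)$ on $[-3,Y_*]$. By monotonicity, $F_h(Y)\ge F(\min\{Y+\varepsilon,Y_*\})$ on the same interval. Hence
$$\int_{-3}^{Y_*}(F_h-F)\,dY\ge\varepsilon F(Y_*)-\int_{-3}^{-3+\varepsilon}F\,dY\ge\frac{\varepsilon M}2 .$$
The Gaussian density is at least $\varphi(3)$ on this interval, which proves the theorem. ∎

Taking $\mathbf e=d^{-1/2}(1,\dots,1)$ and $M=\sqrt d$ gives samples in $\{-1,1\}^d$ with $\mathbb E\|\mathcal E\|_\infty\ge c\min\{1,\sqrt d\,h\}$ for large $d$. A bound on the individual coordinates of the data is therefore not enough for a logarithmic $\ell_\infty$ rate.

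Combining Corollary 3.10 with the lower bounds of this section gives the following.

**Corollary 4.2.** Let $J\ge3$, $0<\mu_0\le1/8$ and $Mh\le1$. Let $\mathcal W$ be the supremum of $\mathbb E\|\mathcal E\|_2$ over all choices of $J$ samples of norm at most $M$ and all $\Sigma=\mu I$ with $\mu_0\le\mu\le1/2$. Then
$$c\le\frac{\mathcal W}{\big(\sqrt{d/(\mu_0+h)}+M^2\big)h}\le\exp\big(C_J\sqrt{\log(e/h)}\big).$$

For $M<M_0$, the lower bound already follows from Section 4.1.

## 5 Conclusion

The strong Euler error of the training-free diffusion model consists of an explicit Gaussian term, which carries the dependence on the dimension, and a dimension-free remainder. Averaging the amplification over the initial noise replaces the exponential Grönwall constant by a quadratic dependence on the data radius, and this dependence cannot be improved.

Two questions remain open here. We do not know whether the factor $\Gamma$ can be bounded independently of $h$, $M$ and $\lambda$ for fixed $J$ and $\kappa$. We also do not know whether the number of steps can be bounded polynomially in $J$ and $R$ jointly.
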